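# The Stability Window of the Delayed f(Q) Update: Matching Bounds for Linear Off-Policy RVI-SAC Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the convergence guarantee for the Delayed f(Q) Update of RVI-SAC (Hisaki & Ono, 2024) extends beyond the tabular setting. We study a single linear critic with constant step sizes, trained on i.i.d. mini-batches from the stationary distribution of a behavior policy. Let $\kappa$ be the averaging rate of the offset, $\alpha$ the learning rate, $\tau$ the target network rate and $B$ the batch size. Let $\Delta$ be the spectral gap of the behavior chain, and let $\chi^2\le 1/4$ bound the chi-square divergence of a fixed target policy from the behavior policy. For $\alpha,\kappa$ below a universal constant, we prove that the conditions

$$\chi^2\lesssim\Delta,\qquad \min\{\alpha,\tau\}\,\chi^2\ \lesssim\ \kappa\ \lesssim\ B^2\Delta/\alpha$$

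are necessary and sufficient, up to universal constants, for mean-square stability on all instances with normalized features. The first two are necessary on every individual MDP whose behavior policy gives no action probability above $1-\chi^2$. We also prove a finite-time bound, which extends to an exact actor with the same divergence bound when $\kappa\lesssim B\Delta$.

## 1. Introduction

Average reward reinforcement learning has no discount factor to keep value estimates bounded. RVI Q-learning (Abounadi et al., 2001) instead subtracts an offset $f(Q)$ from every target. RVI-SAC (Hisaki & Ono, 2024) carries this idea to deep off-policy learning. It estimates $f(Q)$ by a mini-batch mean and smooths the estimate with a moving average, called the Delayed f(Q) Update. Its authors motivate the smoothing by a possible feedback loop between the variance of the Q-values and that of the targets.

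Their convergence theorem is tabular, clips the offset, and lets the offset move infinitely faster than the Q function. It therefore does not show what smoothing gains or costs. They leave convergence and finite-time analysis with linear function approximation as future work. Recent linear analyses of related methods are on-policy (Sakha et al., 2026; Tian et al., 2026). Off-policy, an isolated divergence example is known (Zhang et al., 2021a), but it does not locate the boundary between stability and divergence.

We locate this boundary up to universal constants. In the linear model of Section 2, our contributions are the following.

- **A mismatch barrier.** On every MDP with a sufficiently random behavior policy, a policy mismatch $\chi^2\ge32\Delta$ allows divergence with one feature. No offset computed from past data prevents it.
- **A lower limit on $\kappa$.** On the same MDPs, an averaging rate below order $\min\{\alpha,\tau\}\chi^2$ allows divergence on an instance where the undelayed update is stable. If the offset is clipped, every positive mismatch allows divergence.
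- **An upper limit on $\kappa$.** We construct on-policy instances where variance feedback destroys stability once $\alpha\kappa\ge32B^2\Delta$.
- **A matching guarantee.** For a fixed target policy and $\alpha,\kappa$ below a universal constant, avoiding these three obstructions by a constant factor gives stability for all features. No projection, regularization or time-scale separation is needed.

## 2. Preliminaries

This section fixes the sampling model and the algorithm. Notation is collected in Appendix A.

### 2.1. Markov Decision Process

Let $(\mathcal S,\mathcal A,r,p)$ be a finite MDP with at least two states. The behavior policy $b$ gives every action positive probability. Its state chain is irreducible, with stationary distribution $d$. A transition $(S,A,S')$ has law $d(s)b(a|s)p(s'|s,a)$, so $S$ and $S'$ both have law $d$. We write $\|\cdot\|$ for the $L^2$ norm under this law.

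The *spectral gap* of the behavior chain, which need not be reversible, is

$$\Delta=\min_{U\text{ nonconstant}}\frac{\|U(S')-U(S)\|^2}{2\operatorname{Var}U(S)}\in(0,2]. \tag{1}$$

A policy $\pi$ has *mismatch at most $\chi^2$* if

$$\sum_a\frac{(\pi(a|s)-b(a|s))^2}{b(a|s)}\le\chi^2\qquad\text{for all }s. \tag{2}$$

Throughout, $0\le\chi\le1/2$.

### 2.2. Soft Values and the Offset

Fix a temperature $\beta\ge0$. For each $s$, let $\Pi_s$ be a nonempty compact set of action distributions satisfying (2). Define

$$V_Q(s)=\max_{\nu\in\Pi_s}\sum_a\nu(a)\big(Q(s,a)-\beta\log\nu(a)\big),\qquad f(Q)=\mathbb E\,V_Q(S').$$

The maximizer is the exact soft policy improvement step within $\Pi_s$. If $\Pi_s=\{\pi(\cdot|s)\}$ for all $s$, we speak of a *fixed policy*. Otherwise we speak of an *exact actor*.

### 2.3. The Linear RVI-SAC Critic

*Features* are a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^n$ with $|\phi|\le1$ and $\mathbb E[\phi\phi^\top]$ nonsingular. Put $Q_\theta=\phi^\top\theta$ and $V_\theta=V_{Q_\theta}$. At step $t$ we draw $B$ fresh independent transitions, and $\widehat{\mathbb E}_t$ denotes the average over them. With $\alpha,\tau,\kappa\in(0,1]$, the critic is

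$$
\begin{aligned}
\bar\theta_t&=(1-\tau)\bar\theta_{t-1}+\tau\theta_t,\\
\theta_{t+1}&=\theta_t+\alpha\,\widehat{\mathbb E}_t\Big[\phi(S,A)\big(r(S,A)-\xi_t+V_{\bar\theta_t}(S')-Q_{\theta_t}(S,A)\big)\Big],\\
\xi_{t+1}&=\xi_t+\kappa\big(\widehat{\mathbb E}_t V_{\bar\theta_t}(S')-\xi_t\big).
\end{aligned}\tag{3}
$$

The last line is the Delayed f(Q) Update. Setting $\tau=1$ removes the target network. Equation (3) is the critic in Appendix B of Hisaki & Ono (2024), with one linear critic, plain gradient steps, an exact expectation over the next action, and a fixed temperature and Reset Cost.

The state of the algorithm is $z_t=(\theta_t,\bar\theta_{t-1},\xi_t)$. We call the critic **stable** if $\sup_t\mathbb E|z_t|^2<\infty$ for every deterministic $z_0$. Its *effective rate* is

$$\eta=\Big(\frac1\alpha+\frac1\tau-1\Big)^{-1}\in\Big[\tfrac12\min\{\alpha,\tau\},\ \min\{\alpha,\tau\}\Big].$$

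## 3. Main Results

Sections 3.1–3.3 give three lower bounds, each valid for every reward function and temperature. Section 3.4 shows that together they are tight.

### 3.1. The Mismatch Barrier

The first two bounds require the behavior policy to have some randomness in each state.

**Assumption 3.1.** $\chi>0$, and $b(a|s)\le1-\chi^2$ for all $(s,a)$.

This holds for every $\chi\in(0,1/2]$ if no action has probability above $3/4$.

**Theorem 3.2 (Mismatch barrier).** *Take any MDP and behavior policy satisfying Assumption 3.1, and suppose $\chi^2\ge32\Delta$. There are a fixed policy with mismatch $\chi^2$ and a single feature such that, for all $\alpha,\tau,B$, the mean of $(\theta_t,\bar\theta_{t-1})$ diverges geometrically from almost every initial value. This holds for the offset in (3), and for any other integrable offset $\xi_t$ determined before the $t$-th batch is drawn.*

*Proof.* See Appendix B.2. ∎

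The feature is a minimizer of (1), tilted toward the actions that the target policy prefers. Bootstrapping amplifies it by order $\chi^2$, which exceeds the loss due to mixing. The feature has mean zero, so the offset cannot correct it. The theorem therefore also applies to reference-state offsets and to learned reward rates.

### 3.2. Too Much Delay

A nearly constant feature is amplified in the same way. Mixing does not damp it, so the offset must react quickly enough.

**Theorem 3.3 (Delay barrier).** *Take any MDP and behavior policy satisfying Assumption 3.1. There are a fixed policy with mismatch $\chi^2$ and a single feature with the following properties, for every $B$.*

1. *If $\eta\chi^2\ge32\kappa$, then $\mathbb Ez_t$ diverges geometrically from almost every $z_0$.*
2. *If in addition $\tau=1$ and $\alpha\le1/2$, then $|z_t|\to\infty$ almost surely from almost every $z_0$.*
3. *If $\xi_t$ is replaced by the undelayed estimate $\widehat{\mathbb E}_tV_{\bar\theta_t}(S')$, the critic is stable.*

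*Proof.* See Appendix B.3. ∎

For example, take any MDP with two actions that $b$ plays equally often. Let $\pi=(3/4,1/4)$ and $\phi=(5/6,1/2)$ in every state. Without a target network, the critic is unstable whenever $\kappa\le\alpha/128$, however small $\alpha$ is.

### 3.3. Too Little Delay

The third obstruction comes from sampling noise. The spread of the Q-values makes $\xi_t$ noisy, and this noise increases the spread.

**Theorem 3.4 (Variance feedback).** *Let $\Delta\in(0,1]$ and $\alpha\kappa\ge32B^2\Delta$. For every $\tau$, there are an MDP, a behavior policy with gap $\Delta$, and features for which the critic is unstable with the fixed policy $\pi=b$.*

*Proof.* See Appendix B.4. ∎

### 3.4. Stability inside the Window

We first identify the point that the critic tracks. For a function $Q$, let

$$\delta_Q=r(S,A)-f(Q)+V_Q(S')-Q(S,A).$$

**Proposition 3.5.** *Suppose $\chi^2\le\Delta/72$. There is a unique $\theta^*$ with $\mathbb E[\phi\,\delta_{Q_{\theta^*}}]=0$. There is also a unique $q^*$ satisfying the soft Bellman equation $\mathbb E[\delta_{q^*}\mid S,A]=0$. With $\xi^*=f(Q_{\theta^*})$ and $\varepsilon=\min_\theta\|Q_\theta-q^*\|$,*

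$$\|Q_{\theta^*}-q^*\|\le24\varepsilon/\sqrt\Delta,\qquad|\xi^*-f(q^*)|\le6\varepsilon .$$

*Proof.* See Appendix C.2. ∎

Define

$$\Gamma=\min\{\Delta,\kappa/\eta\},\qquad\sigma^2=\|\delta_{Q_{\theta^*}}\|^2+\operatorname{Var}V_{\theta^*}(S),$$

$$H_0=\frac{|\theta_0-\theta^*|^2}{\alpha}+\frac{1-\tau}{\tau}\|Q_{\bar\theta_{-1}}-Q_{\theta^*}\|^2+\frac{(\xi_0-\xi^*)^2}{\kappa}.$$

**Theorem 3.6 (Stability and finite-time bound).** *There are universal constants $c,C>0$ such that the following holds for every MDP and all features. Suppose*

$$\alpha,\kappa\le c,\qquad\chi^2\le c\Delta,\qquad\eta\chi^2\le c\kappa .$$

1. *For a fixed policy, if $\alpha\kappa\le cB^2\Delta$, the critic is stable. Moreover, for all $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\|Q_{\bar\theta_t}-Q_{\theta^*}\|^2\le\frac C\Gamma\Big(\frac{H_0}T+\frac{\alpha\sigma^2}B\Big). \tag{4}$$
2. *For an exact actor, if $\kappa\le cB\Delta$, the critic is stable, and (4) holds with $(\alpha+\kappa)\sigma^2$ in place of $\alpha\sigma^2$.*

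*Proof.* See Appendices C.3–C.5. ∎

**Corollary 3.7 (Stability window).** *Let $\Delta\in(0,1]$ and $\alpha,\kappa\le c$, and put*

$$\Lambda=\max\Big\{\frac{\chi^2}{\Delta},\ \frac{\eta\chi^2}{\kappa},\ \frac{\alpha\kappa}{B^2\Delta}\Big\}.$$

*Consider all instances with gap $\Delta$, a fixed policy of mismatch at most $\chi^2$, and arbitrary features. If $\Lambda\le c$, all of them are stable. If $\Lambda\ge32$, at least one is unstable.*

*Proof.* The first claim is Theorem 3.6. For the second, apply Theorem 3.2, 3.3 or 3.4 to the MDP of Appendix B.4, which has gap $\Delta$ and two equally likely actions. ∎

## 4. Design Evaluation

We now examine what each component of the critic contributes to stability.

**Delayed f(Q) Update.** With $\kappa=1$, the offset is the mean over the preceding batch. Theorem 3.4 then forces $\alpha<32B^2\Delta$ in the worst case, even on-policy. With $\kappa=c\Delta/2$, Theorem 3.6 makes every $\alpha\le c$ stable on-policy, even for $B=1$. Smoothing thus frees the admissible learning rate from the spectral gap. Its price is that the tolerated mismatch is at most of order $\kappa/\eta$.

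The undelayed ablation of Hisaki & Ono (2024) uses the *current* batch. That variant differs from $\kappa=1$, and Theorems 3.2 and 3.4 do not address it.

**Target network.** The rate $\tau$ enters Corollary 3.7 only through $\eta$. A slow target network permits a longer delay, but it removes neither of the other two barriers. The reported RVI-SAC experiments use $\kappa=\tau$. Then $\eta\chi^2/\kappa\le\chi^2\le2\chi^2/\Delta$, so the delay condition follows from the mismatch condition up to a factor of two.

**Clipping.** The tabular theorem of Hisaki & Ono (2024) clips the offset used in the target. With linear features, this removes all tolerance to mismatch.

**Proposition 4.1.** *Under Assumption 3.1, take the policy and feature of Theorem 3.3. If the offset in the update of $\theta$ is clipped to a fixed bounded interval, the critic is unstable for all $\alpha,\tau,\kappa,B$.*

*Proof.* See Appendix B.3. ∎

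## 5. Related Works

Tabular RVI Q-learning was analyzed by Abounadi et al. (2001) and generalized by Wan et al. (2021). Antrobius & Zhang (2026) showed that tabular differential TD can diverge without local clocks.

On-policy average reward TD with linear features goes back to Tsitsiklis & Van Roy (1999). The closest positive results are recent. Sakha et al. (2026) prove that the mean flow of on-policy relative TD is stable when the baseline is the stationary distribution, estimated on a faster time scale. Tian et al. (2026) prove on-policy finite-time bounds for centered TD methods. Their bounds cover the last iterate and Markovian sampling, which (4) does not. Their constant step size is limited by a condition number that can be as small as $\Delta$ or smaller. Theorem 3.6 allows off-policy data, a lagging offset, a target network and a learning rate independent of $\Delta$.

Off-policy divergence of discounted TD is classical (Baird, 1995; Tsitsiklis & Van Roy, 1997). The amplification by bootstrapping in our first two constructions is the same mechanism. Sufficient conditions involving the discount factor or the sampling distribution appear in Melo et al. (2008), Kolter (2011) and Overmars et al. (2025). For average reward, Zhang et al. (2021a) give a two-state divergence example and convergent gradient methods. Zhang et al. (2021b) and Saxena et al. (2023) obtain guarantees with regularized critics. To our knowledge, neither thresholds valid on each individual MDP nor lower and upper limits on the offset's averaging rate were known.

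Our upper bound borrows three general ideas. The Dirichlet form view of TD appears in Ollivier (2018) and Liu & Olshevsky (2021). Adding a small cross term to an energy is the standard device of hypocoercivity (Villani, 2009). Bounding an impulse response through a reachable set is standard in control (Boyd et al., 1994).

## 6. Conclusion

For linear evaluation of a fixed policy with $\alpha,\kappa$ below a universal constant, we determined the worst-case stability region of the RVI-SAC critic up to universal constants. The policy mismatch must be at most of the order of the spectral gap. The averaging rate must lie between orders $\eta\chi^2$ and $B^2\Delta/\alpha$.

We have not optimized the constants. Our lower bounds use singleton policy sets, and for an exact actor the range between $\kappa\asymp B\Delta$ and $\kappa\asymp B^2\Delta/\alpha$ remains open. Neural critics, changing replay distributions, and the adaptation of the temperature and Reset Cost are outside our model.

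## Impact Statement

This work is theoretical. Its guarantees concern linear critics and do not certify deployed neural agents.

## A. Mathematical Notations

- $|\cdot|$ is the Euclidean norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of $(S,A,S')$.
- A function written without arguments is evaluated at $S$ or $(S,A)$.
- $Q^\pi(s)=\sum_a\pi(a|s)Q(s,a)$ denotes the action average of any function $Q$.
- $\mathbb E_t$ is expectation conditional on the batches before step $t$.
- "Almost every initial value" refers to Lebesgue measure.
- For a fixed policy, the *homogeneous recursion* is (3) with $r=0$ and $\beta=0$. It governs the difference of two runs that share their batches. If it is unstable, then (3) is unstable for all $r$ and $\beta$.

## B. Proofs of the Lower Bounds

### B.1. The target policy and the mean recursion

Under Assumption 3.1, each state $s$ has a set of actions of $b$-probability $p_s\in[\chi^2,1/2]$. If some action has probability at least $1/2$, take its complement. Otherwise, take an action of probability at least $1/4$ if one exists. Failing that, collect actions until their total first reaches $1/4$.

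Let $\zeta(s,a)=\sqrt{(1-p_s)/p_s}$ on this set and $\zeta(s,a)=-\sqrt{p_s/(1-p_s)}$ off it. Under $b(\cdot|s)$, the function $\zeta$ has mean $0$ and variance $1$. Also $-1/2\le\chi\zeta\le1$. Define

$$\pi=b\,(1+\chi\zeta),\qquad\psi=1+\chi\zeta/2\in[3/4,3/2].$$

Then $\pi$ is a policy with mismatch $\chi^2$, and in every state

$$\psi^b=1,\qquad(\psi^2)^b=1+\chi^2/4,\qquad\psi^\pi=1+\chi^2/2. \tag{5}$$

For a single feature $\phi$, set $\alpha'=\alpha\|\phi\|^2$ and $\gamma=\langle\phi,\phi^\pi(S')\rangle/\|\phi\|^2$. For any integrable offset determined before the batch,

$$\mathbb E\theta_{t+1}=(1-\alpha')\mathbb E\theta_t+\gamma\alpha'\,\mathbb E\bar\theta_t-\alpha\,\mathbb E\phi\;\mathbb E\xi_t+k, \tag{6}$$

where the constant $k$ comes from the reward and the entropy.

Without its last two terms, (6) and the target update define a linear map of $\mathbb E(\theta_t,\bar\theta_{t-1})$. Its characteristic polynomial is

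$$(x-1+\alpha')(x-1+\tau)-\gamma\alpha'\tau x .$$

If $\gamma>1$, this is negative at $x=1$, so there is a real eigenvalue $\varrho>1$. Let $\ell_t$ be the inner product of a corresponding left eigenvector with $\mathbb E(\theta_t,\bar\theta_{t-1})$. Then

$$\ell_{t+1}=\varrho\,\ell_t+k_1+k_2\,\mathbb E\phi\;\mathbb E\xi_t, \tag{7}$$

with constants $k_1,k_2$ independent of the initial value and of the offset rule.

### B.2. Proof of Theorem 3.2

Let $U$ attain the minimum in (1), with $\mathbb EU=0$ and $\|U\|=1$. Take $\phi=U\psi/\max|U\psi|$. By (5), $\mathbb E\phi=0$.

We have $\langle U,U(S')\rangle=1-\Delta$, $\langle U\zeta,U\rangle=0$ and $\|U\zeta\|=1$. Since $\Delta\le\chi^2/32$, Cauchy–Schwarz gives

$$\langle U\psi,U(S')\rangle=1-\Delta+\tfrac\chi2\langle U\zeta,U(S')-U\rangle\ge1-\Delta-\tfrac\chi2\sqrt{2\Delta}\ge1-\tfrac{5}{32}\chi^2 .$$

Therefore

$$\gamma\ge\frac{(1+\chi^2/2)(1-5\chi^2/32)}{1+\chi^2/4}>1 .$$

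The last term of (7) vanishes. Hence $|\ell_t|$ grows geometrically unless $\ell_0=k_1/(1-\varrho)$. ∎

### B.3. Proofs of Theorem 3.3 and Proposition 4.1

Take $\phi=\frac23\psi\in[1/2,1]$. By (5), $\phi^\pi$ equals the constant $v=\frac23(1+\chi^2/2)$, and

$$\gamma\alpha'=\alpha v\,\mathbb E\phi,\qquad(\gamma-1)\alpha'=\alpha\chi^2/9,\qquad\alpha'\le\alpha/2 .$$

**Part 1.** The mean $\mathbb Ez_t$ obeys an affine recursion with matrix

$$\begin{pmatrix}1-\alpha'+\gamma\alpha'\tau&\gamma\alpha'(1-\tau)&-\alpha\,\mathbb E\phi\\ \tau&1-\tau&0\\ \kappa v\tau&\kappa v(1-\tau)&1-\kappa\end{pmatrix}.$$

Its characteristic polynomial, evaluated at $1+y$, is

$$(y+\alpha')(y+\tau)(y+\kappa)-\gamma\alpha'\tau\,y(1+y).$$

The coefficient of $y$ is $\kappa(\alpha'+\tau)-\alpha\tau\chi^2/9$. Since $\alpha'+\tau\le\frac32\max\{\alpha,\tau\}\le\frac32\alpha\tau/\eta$, this coefficient is negative when $\eta\chi^2\ge32\kappa$.

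A monic real polynomial whose roots all have nonpositive real part has nonnegative coefficients. So some root has $\operatorname{Re}y>0$, and the eigenvalue $1+y$ has modulus greater than one. Projecting on a left eigenvector shows that $\mathbb Ez_t$ diverges geometrically for all $z_0$ outside a proper affine subspace.

**Part 2.** For $\tau=1$ we have $\eta=\alpha$. The pair $(\theta_t,\xi_t)$ obeys an affine recursion with the i.i.d. matrices

$$A_t=\begin{pmatrix}1+\alpha X_t&-\alpha\widehat{\mathbb E}_t\phi\\ \kappa v&1-\kappa\end{pmatrix},\qquad X_t=\widehat{\mathbb E}_t[\phi(v-\phi)].$$

Since $\phi$ and $v$ are positive, $\det A_t\ge(1-\kappa)(1+\alpha X_t)$. From $v-\phi=\chi(\chi-\zeta)/3$ we get

$$|X_t|\le\tfrac13,\qquad\mathbb EX_t=\tfrac19\chi^2,\qquad\mathbb EX_t^2\le\tfrac19\chi^2(1+\chi^2)\le\tfrac5{36}\chi^2 .$$

Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $\alpha\le1/2$ and $\kappa\le\alpha\chi^2/32$. This gives

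$$\mathbb E\log\det A_t\ge\alpha\chi^2/24-\kappa-\kappa^2>0 .$$

By the strong law, $\det(A_{t-1}\cdots A_0)$ grows geometrically almost surely. On such a sample path, the initial values with $|(\theta_t,\xi_t)|\le t$ form a set of area $O(t^2/\det(A_{t-1}\cdots A_0))$. These areas are summable. Borel–Cantelli for Lebesgue measure, followed by Fubini's theorem, proves the claim.

**Part 3.** With the undelayed offset, the term $v\bar\theta_t$ cancels from the target. Thus $\theta_{t+1}$ equals $(1-\alpha\widehat{\mathbb E}_t\phi^2)\theta_t$ plus a uniformly bounded term. The multiplier lies in $[0,1-\alpha/4]$, so all iterates are bounded. ∎

**Proposition 4.1.** Here $\gamma>1$ for every $\chi>0$. With a clipped offset, (7) gives $|\ell_{t+1}|\ge\varrho|\ell_t|-k_3$, where $k_3$ does not depend on the initial value. So $|\ell_t|\to\infty$ whenever $|\ell_0|>k_3/(\varrho-1)$. ∎

### B.4. Proof of Theorem 3.4

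**Construction.** Let $n=\lceil\alpha/\tau\rceil$ and $\mathcal S=\{1,\dots,n\}\times\{\pm1\}$. There are two equally likely actions, which do not affect transitions. With probability $1-\Delta$ the state is kept, and otherwise it is redrawn uniformly. The gap is exactly $\Delta$. In state $(i,\pm1)$, let $\phi$ be $\pm$ the $i$-th coordinate vector.

With $\alpha'=\alpha/n\le\tau$, the homogeneous recursion reads

$$\theta_{t+1}=(1-\alpha')\theta_t+\alpha'(1-\Delta)\bar\theta_t+\alpha g_t,\qquad\xi_{t+1}=(1-\kappa)\xi_t+\kappa\,\widehat{\mathbb E}_t\phi(S')^\top\bar\theta_t,$$

where $\mathbb E_tg_t=0$.

**From the offset to the Q function.** The noise $g_t$ is the sum of $-\xi_t\widehat{\mathbb E}_t\phi(S)$ and a term that is unchanged when all signs in the batch are flipped. This flip preserves the law of the batch, so the two terms are orthogonal. Hence $\mathbb E_t|g_t|^2\ge\xi_t^2/B$.

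Solving the linear recursion gives $\bar\theta_t=\mathbb E\bar\theta_t+\alpha\sum_{i<t}h_{t-1-i}\,g_i$, where

$$\sum_{j\ge0}h_jx^j=\frac{\tau}{1-p_1x+p_2x^2},\qquad p_2=(1-\tau)(1-\alpha'),\qquad p_1=1+p_2-\alpha'\tau\Delta .$$

We have $0\le p_2<1$ and $0\le p_1<1+p_2$. The variance formula for a stable second-order autoregression therefore gives

$$\sum_jh_j^2=\frac{\tau^2(1+p_2)}{(1-p_2)(1+p_2-p_1)(1+p_2+p_1)}\ge\frac{\tau^2}{2\tau\cdot\alpha'\tau\Delta\cdot2}=\frac{n}{4\alpha\Delta}.$$

**Closing the loop.** Put $x_t=\mathbb E\xi_t^2$ and $y_t=\mathbb E|\bar\theta_t|^2/n$. Orthogonality of martingale differences yields

$$y_t\ge\frac{\alpha^2}{nB}\sum_{i<t}h_{t-1-i}^2\,x_i,\qquad x_t\ge\frac{\kappa^2}{B}\sum_{i<t}(1-\kappa)^{2(t-1-i)}y_i .$$

The two convolution kernels have total masses at least $\alpha/(4B\Delta)$ and $\kappa/(2B)$. The product of these masses is at least $4$.

Take $\xi_0\ne0$ and suppose that both sequences are bounded. Then $X(u)=\sum_tx_tu^t$ is finite and positive for $u\in(0,1)$. For $u$ close to $1$, the two inequalities give $X(u)\ge2X(u)$, a contradiction. ∎

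## C. Proofs of the Upper Bounds

### C.1. Two basic inequalities

Take two functions $Q_1,Q_2$, with maximizing policies $\pi_1,\pi_2$. In each state, $V_{Q_1}-V_{Q_2}$ lies between $(Q_1-Q_2)^{\pi_2}$ and $(Q_1-Q_2)^{\pi_1}$. Condition (2) is convex, so

$$V_{Q_1}-V_{Q_2}=(Q_1-Q_2)^\pi\quad\text{for some }\pi\text{ satisfying (2).} \tag{8}$$

It therefore suffices to prove estimates uniformly over such $\pi$. Given $\pi$, functions $Q,\bar Q$ and a number $\xi$, define

$$U=\bar Q^b,\quad V=\bar Q^\pi,\quad N=\bar Q-U,\quad\mu=\mathbb EV,\quad\delta=V(S')-\xi-Q,$$

$$R^2=\|\delta\|^2+\|Q-\bar Q\|^2+\|N\|^2,\qquad D^2=R^2+\xi^2 .$$

**Lemma C.1.** *We have $\|V-U\|\le\chi\|N\|$, and*

$$\|V\|^2-\|\bar Q\|^2\le2\chi^2\|\bar Q\|^2-\tfrac12\|N\|^2, \tag{9}$$

$$\|\bar Q\|^2\le2\mu^2+9R^2/\Delta. \tag{10}$$

*Proof.* The first claim is Cauchy–Schwarz applied to $V-U=\sum_ab\,(\pi/b-1)N$ in each state. Inequality (9) follows from $\|V\|\le\|U\|+\chi\|N\|$, the identity $\|\bar Q\|^2=\|U\|^2+\|N\|^2$, and $2\chi\|U\|\|N\|\le2\chi^2\|U\|^2+\frac12\|N\|^2$.

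For (10), write

$$U(S')-U=\xi+\delta+(Q-\bar Q)+N-(V-U)(S').$$

The left side has mean zero, so its norm equals the standard deviation of the right side. This is at most $\|\delta\|+\|Q-\bar Q\|+2\|N\|\le\sqrt6R$. By (1), $\operatorname{Var}U\le3R^2/\Delta$. Also $(\mathbb EU)^2\le2\mu^2+2\|N\|^2$. Hence $\|\bar Q\|^2\le2\mu^2+3R^2+3R^2/\Delta$, and $\Delta\le2$ gives (10). ∎

### C.2. Proof of Proposition 3.5

Let $e=Q_1-Q_2$ and take $\pi$ from (8). Apply Lemma C.1 with $Q=\bar Q=e$ and $\xi=\mu$. Then $\mu=f(Q_1)-f(Q_2)$ and $\delta=\delta_{Q_1}-\delta_{Q_2}$.

Put $J=\mu^2+R^2/2$. By (10), $\Delta\|e\|^2\le18J$. By (9) and $\chi^2\le\Delta/72$,

$$2\langle e,\delta\rangle=\|V\|^2-\mu^2-\|e\|^2-\|\delta\|^2\le2\chi^2\|e\|^2-J\le-J/2. \tag{11}$$

Thus $\theta\mapsto-\mathbb E[\phi\,\delta_{Q_\theta}]$ is strongly monotone. It is also Lipschitz, so it has a unique zero. One-hot features give the corresponding statement for $q^*$.

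Now take $Q_1=Q_{\theta^*}$ and $Q_2=q^*$. Then $\delta$ is orthogonal to every $Q_\theta$, so $|\langle e,\delta\rangle|\le\varepsilon\|\delta\|\le\varepsilon\sqrt{2J}$. With (11), this gives $J\le32\varepsilon^2$. Both error bounds follow. ∎

### C.3. An energy inequality

For $z=(\theta,w,\xi)$, let $\bar\theta=(1-\tau)w+\tau\theta$. Use the notation of Appendix C.1 with $Q=Q_\theta$ and $\bar Q=Q_{\bar\theta}$. For each $\pi$, both $D^2$ and $F:=\|\bar Q\|^2$ are nonnegative quadratic forms in $z$. The mean homogeneous update is the linear map

$$M_\pi z=\big(\theta+\alpha\,\mathbb E[\phi\delta],\ \bar\theta,\ \xi+\kappa(\mu-\xi)\big).$$

Set $\lambda=(1-\tau)/\tau$ and $\omega=\min\{1,\kappa/\eta\}$, and define

$$H(z)=\frac{|\theta|^2}\alpha+\lambda\|Q_w\|^2+\frac{\xi^2}\kappa,\qquad m(z)=\eta\Big(\frac{\mathbb EQ_\theta}\alpha+\lambda\,\mathbb EQ_w\Big),\qquad L=H-\frac{\omega}{120\kappa}\,m\xi .$$

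None of these depends on $\pi$. The energy $H$ dissipates $D^2$, and the cross term supplies the missing dissipation of $\mu^2$.

**Lemma C.2.** *Let $c_0=10^{-4}$, and suppose $\alpha,\kappa\le c_0$ and $\chi^2\le c_0\Gamma$. Then $H/2\le L\le2H$. For every $\pi$ satisfying (2) and every $u\in\mathbb R$, the point $z^+=M_\pi z+(0,0,\kappa u)$ satisfies*

$$L(z^+)-L(z)\le-\frac{D^2+\Gamma F}{2000}+9u^2. \tag{12}$$

*Proof.* Since $\eta/\alpha+\eta\lambda=1$, Jensen's inequality gives $m^2\le\eta(|\theta|^2/\alpha+\lambda\|Q_w\|^2)$. Hence $|m\xi|\le\sqrt{\eta\kappa}\,H/2$. Since $\omega\le\sqrt{\kappa/\eta}$, we obtain $|L-H|\le H/240$.

*Change in $H$.* We use $|\mathbb E[\phi\delta]|\le\|\delta\|$, $Q+\delta=V(S')-\xi$ and $\lambda(\bar Q-Q_w)=Q-\bar Q$. The increments of the three terms of $H$ are at most, respectively,

$$
\begin{aligned}
&2\langle Q,\delta\rangle+\alpha\|\delta\|^2=\|V\|^2-2\mu\xi+\xi^2-\|Q\|^2-(1-\alpha)\|\delta\|^2,\\
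&2\langle\bar Q,Q-\bar Q\rangle=\|Q\|^2-\|\bar Q\|^2-\|Q-\bar Q\|^2,\\
&2\xi(\mu-\xi+u)+\kappa(\mu-\xi+u)^2 .
\end{aligned}
$$

In the sum, the terms $\|Q\|^2$ and $2\mu\xi$ cancel. By (9) and $2\xi u\le D^2/8+8u^2$,

$$H(z^+)-H(z)\le2\chi^2F-\tfrac38D^2+8u^2+3\kappa(\mu^2+D^2+u^2). \tag{13}$$

*Change in the cross term.* Write $z^+=(\theta^+,\bar\theta,\xi^+)$ and $m^+=m(z^+)$. Then

$$m^+-m=\eta\big((\mathbb E\phi)^\top\mathbb E[\phi\delta]+\mathbb E[Q-\bar Q]\big),\qquad m^+-\mu=\tfrac\eta\alpha\,\mathbb E[Q_{\theta^+}-\bar Q]+\mathbb E[U-V].$$

So $|m^+-m|\le2\eta D$ and $|m^+-\mu|\le2D$. Together with $|\xi|\le D$, this gives

$$-m^+(\mu-\xi+u)\le-\mu^2+3|\mu|D+2D^2+(|\mu|+2D)|u|\le-\tfrac12\mu^2+12D^2+2u^2 .$$

Now $m^+\xi^+-m\xi=\kappa m^+(\mu-\xi+u)+(m^+-m)\xi$. Using $\omega\le1$ and $\omega\eta\le\kappa$, we get

$$-\frac{\omega}{120\kappa}(m^+\xi^+-m\xi)\le-\frac{\omega\mu^2}{240}+\frac{14}{120}D^2+\frac{u^2}{60}. \tag{14}$$

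*Combining the two.* Note that $\kappa=\omega\max\{\kappa,\eta\}\le c_0\omega$. Adding (13) and (14) gives

$$L(z^+)-L(z)\le2\chi^2F-\tfrac15D^2-\tfrac1{300}\omega\mu^2+9u^2 .$$

Since $\Gamma\le\min\{\Delta,2\omega\}$, inequality (10) implies $\Gamma F/1200\le\omega\mu^2/300+9D^2/1200$. With $2\chi^2\le2c_0\Gamma$, this proves (12). ∎

### C.4. The response to offset noise

Inequality (12) with $u=0$ bounds the total effect on $F$ of a perturbation $(0,0,\kappa)$ by $O(\kappa/\Gamma)$. Matching Theorem 3.4 requires a bound without the factor $1/\Gamma$.

**Lemma C.3.** *Under the assumptions of Lemma C.2, for a fixed $\pi$,*

$$\sum_{j\ge0}F\big(M_\pi^j(0,0,\kappa)\big)\le18\alpha .$$

*Proof.* Let $\bar\theta^{(j)}$ be the target parameter associated with $M_\pi^j(0,0,\kappa)$. Fix $K$ and a vector $v$ with $|v|\le1$. Run $z_{i+1}=M_\pi z_i+(0,0,\kappa u_i)$ from $z_0=0$, with inputs $u_{K-j}=v^\top\bar\theta^{(j)}$ for $0\le j\le K$. Put $W=\sum_{i\le K}u_i^2$.

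By (12), $L(z_i)\le9W$, so $|\theta_i|^2\le18\alpha W$ for all $i\le K+1$. The vector $\bar\theta_{K+1}$ is a convex combination of these $\theta_i$ and $0$, so it satisfies the same bound. By linearity, $v^\top\bar\theta_{K+1}=W$. Thus $W^2\le18\alpha W$, that is,

$$\sum_{j\le K}(v^\top\bar\theta^{(j)})^2\le18\alpha .$$

Take $v=\phi(s,a)$, average over $(s,a)$, and let $K\to\infty$. ∎

### C.5. Proof of Theorem 3.6

Take $c\le c_0$, so that Proposition 3.5 and Lemma C.2 apply. Below, $C$ denotes universal constants that do not depend on $c$.

Let $\tilde z_t=z_t-(\theta^*,\theta^*,\xi^*)$, so that $H(\tilde z_0)=H_0$. By (8),

$$\tilde z_{t+1}=M_{\pi_t}\tilde z_t+\epsilon_t,\qquad\epsilon_t=(\alpha g_t,\,0,\,\kappa u_t),\qquad\mathbb E_t\epsilon_t=0,$$

where $\pi_t$ satisfies (2) and is determined by $z_t$. Write $\delta_t,V_t,D_t,F_t$ for the quantities of Appendix C.3 at $(\tilde z_t,\pi_t)$. Then $g_t$ and $u_t$ are the centered batch means of $\phi(\delta_t+\delta_{Q_{\theta^*}})$ and $(V_t+V_{\theta^*})(S')$. Since $\|V_t\|^2\le2F_t$ by (9),

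$$\mathbb E_t|g_t|^2\le\frac{2(D_t^2+\sigma^2)}B,\qquad\mathbb E_tu_t^2\le\frac{4(F_t+\sigma^2)}B. \tag{15}$$

**Part 1: the error bound.** Here $M_{\pi_t}=M$ is constant. For a nonnegative quadratic form $G$, define $G^\infty(z)=\sum_{j\ge0}G(M^jz)$. Summing (12) with $u=0$ gives

$$(D^2)^\infty+\Gamma F^\infty\le CH. \tag{16}$$

For $G\in\{D^2,F\}$, orthogonality of martingale differences gives

$$\sum_{t<T}\mathbb EG(\tilde z_t)\le G^\infty(\tilde z_0)+2\sum_{t<T}\mathbb E\big[G^\infty(\alpha g_t,0,0)+u_t^2\,G^\infty(0,0,\kappa)\big].$$

Let $x$ and $y$ be the averages of $\mathbb ED_t^2$ and $\mathbb EF_t$ over $t<T$. Both are finite. Apply (15) and (16), using Lemma C.3 for $F^\infty(0,0,\kappa)$:

$$
\begin{aligned}
x&\le C\Big[\frac{H_0}T+\frac\alpha B(x+\sigma^2)+\frac\kappa B(y+\sigma^2)\Big],\\
y&\le\frac C\Gamma\Big[\frac{H_0}T+\frac\alpha B(x+\sigma^2)\Big]+\frac{C\alpha}B(y+\sigma^2).
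\end{aligned}
$$

For small $c$, the first line gives

$$x+\sigma^2\le C\Big[\frac{H_0}T+\sigma^2+\frac\kappa B(y+\sigma^2)\Big]. \tag{17}$$

Substituting (17) into the second line yields

$$y\le\frac C\Gamma\Big[\frac{H_0}T+\frac{\alpha\sigma^2}B\Big]+C\vartheta\,(y+\sigma^2),\qquad\vartheta=\frac\alpha B+\frac{\alpha\kappa}{B^2\Gamma}.$$

We have $\alpha\kappa/(B^2\Gamma)=\max\{\alpha\kappa/(B^2\Delta),\ \alpha\eta/B^2\}\le c$, so $\vartheta\le2c$. For small $c$, the term $C\vartheta y$ can be absorbed into the left side. Since also $\vartheta\le3\alpha/(B\Gamma)$, we obtain (4).

**Part 1: stability.** Apply (4) and (17) to the homogeneous recursion, for which $\sigma=0$. They give $\sum_t\mathbb E(D_t^2+F_t)<\infty$. Since $\mathbb E[\phi\phi^\top]$ is nonsingular, $\mathbb E|z_t|^2\to0$ for every $z_0$.

Write this recursion as $z_{t+1}=\widehat M_tz_t$, with i.i.d. matrices $\widehat M_t$. The powers of the linear operator $X\mapsto\mathbb E[\widehat M_0X\widehat M_0^\top]$ tend to zero on every $z_0z_0^\top$, hence on all symmetric matrices. They therefore decay geometrically.

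The general recursion is $z_{t+1}=\widehat M_tz_t+k_t$, where the pairs $(\widehat M_t,k_t)$ are bounded and i.i.d. The term $\widehat M_{t-1}\cdots\widehat M_{i+1}k_i$ has $L^2$ norm geometrically small in $t-i$. Minkowski's inequality gives $\sup_t\mathbb E|z_t|^2<\infty$.

**Part 2.** Since $L$ is quadratic and $L\le2H$,

$$\mathbb E_tL(\tilde z_{t+1})\le L(M_{\pi_t}\tilde z_t)+2\alpha\,\mathbb E_t|g_t|^2+2\kappa\,\mathbb E_tu_t^2 .$$

The assumptions $\kappa\le cB\Delta$ and $\eta\le\alpha\le c$ imply $\kappa/B\le c\Gamma$. For small $c$, (12) and (15) then give

$$\mathbb E_tL(\tilde z_{t+1})\le L(\tilde z_t)-\frac{D_t^2+\Gamma F_t}{4000}+\frac{8(\alpha+\kappa)\sigma^2}B. \tag{18}$$

Taking expectations and summing over $t<T$ proves the error bound.

Finally, $D^2+\Gamma F$ controls $\|Q\|^2$, $\|\bar Q\|^2$ and $\xi^2$. If $\tau<1$, then $Q_w$ is a linear combination of $Q$ and $\bar Q$. If $\tau=1$, then $\lambda=0$. Hence $L\le K'(D^2+\Gamma F)$, where $K'$ depends on the instance and the step sizes but not on $\pi$. By (18), $\mathbb EL(\tilde z_t)$ is bounded. So $\theta_t$ and $\xi_t$ have bounded second moments, and so does the moving average $\bar\theta_t$. ∎
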